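# Bounding Regret in Empirical Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Jecmen, Sinha, Li, and Tran-Thanh (2020) introduced Super-Arm UCB (SAUCB), a bandit algorithm that outputs a confidence interval for the regret of a mixed strategy in a simulated game. Their main theorem bounds the number of samples from above and below, and asserts that the interval contains the regret with probability $1-\alpha$. We give short, complete proofs of all the sample bounds for the unchanged algorithm, with the original constants and the original $\alpha$. The theorem cannot be proved in full as stated, because its assertion about the interval is false. On an explicit instance it promises coverage above 98%, while the true coverage is below 1%. After one change to the way samples are counted, the entire theorem holds and follows from two one-line lemmas and a union bound.

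## Introduction

In an empirical game, payoffs can be observed only through a noisy and expensive simulator. An analyst who holds a candidate equilibrium would like to certify, with few simulator calls, how much a player can gain by deviating from it. Jecmen et al. (2020) designed SAUCB for this task, and their Theorem 2 is its main guarantee.

Their analysis rests on Hoeffding's inequality for a weighted sum of sample means. The inequality is valid when the number of samples of each arm is fixed in advance. SAUCB chooses these numbers from the data, and fixing the time step does not fix them. A complete proof has to deal with this dependence.

Our *first contribution* is a short proof of the sample bounds for SAUCB itself. The separate cases in the original proof sketch reduce to a single estimate. The dependence is handled by looking only at the moment when an arm would first exceed its budget. Just two sample counts matter at that moment, and one of them is not random.

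Our *second contribution* concerns the returned interval. We give a counterexample to the stated coverage, and then prove every assertion of the theorem for a variant in which each super-arm keeps its own sample counts. The only outside tools in the paper are the sub-gaussian tail bound and the Cauchy–Schwarz, triangle, and Chebyshev inequalities.

## Problem Description

There are $K$ arms, one for each pure strategy. A mixed strategy $p$ is given, with support $U$ of size at least two. Arm $k$ yields the payoff $D_k$ of deviating to strategy $k$. It has mean $\mu_k$, and $E[e^{\lambda(D_k-\mu_k)}]\le e^{\lambda^2g^2/2}$ for all real $\lambda$. All samples are independent.

With $e_i$ denoting the $i$th unit vector, *super-arm* $i$ has value $\nu_i=(e_i-p)\cdot\mu$. We number the arms so that $\mu_1\ge\dots\ge\mu_K$. The regret is then $R=\nu_1$, and the gaps are $\Delta_i=\nu_1-\nu_i=\mu_1-\mu_i$. In particular, our convention is $\Delta_1=0$.

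**Problem Statement:** Given $W>0$ and $\delta\in(0,1)$, put
$$A=16g^2\log\tfrac1\delta,\qquad N=\frac{A}{W^2},\qquad t_{max}=KN,\qquad \alpha=2Kt_{max}\delta,$$
and define the budgets
$$h_1=A\max\left(\frac{1-p_1}{W^2},\frac{p_1}{\max(W,\Delta_2)^2}\right),\qquad h_k=A\max\left(\frac{1-p_k}{\max(W,\Delta_k)^2},\frac{p_k}{W^2}\right)\quad(k\ne1).$$
Let $t$ be the total number of samples. Theorem 2 of Jecmen et al. makes three claims about SAUCB, the first two of them with probability at least $1-\alpha$.

- **(a) Coverage.** The returned interval, of width at most $W$, contains $R$.
- **(b) Upper bound.** $t\le K+\sum_k h_k$. In particular, $t=O\big(K+K\log(1/\delta)/W^2\big)$.
- **(c) Lower bound.** $t=\Omega\big(K+\log(1/\delta)/W^2\big)$.

The order notation treats $g$ and the probabilities $p_k$ as constants.

**Further Notation:** Let $c_{k,i}=|(e_i-p)_k|$, which is $1-p_k$ if $k=i$ and $p_k$ otherwise. Directly from the definitions,
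$$\sum_k c_{k,i}=2(1-p_i),\qquad h_k=\max_i\frac{A\,c_{k,i}}{\max(W,\Delta_i)^2}.\tag{1}$$

We regard the samples of each arm as an infinite sequence, drawn in advance and revealed in order. A *count vector* $n$ is a vector of $K$ positive integers, and $\widehat D_k(n)$ is the mean of the first $n_k$ samples of arm $k$. Define a norm, an estimate, and a confidence radius by
$$\|x\|_n=\sqrt{\frac A8\sum_k\frac{x_k^2}{n_k}},\qquad \widehat R_i(n)=(e_i-p)\cdot\widehat D(n),\qquad B_i(n)=\|e_i-p\|_n .$$
For fixed $n$ and fixed $x\neq0$, the variable $x\cdot(\widehat D(n)-\mu)$ is centered and sub-gaussian with parameter $\sigma^2=g^2\sum_k x_k^2/n_k$. Such a variable is at least $u>0$ with probability at most $e^{-u^2/(2\sigma^2)}$, so
$$P\big[x\cdot(\widehat D(n)-\mu)\ge\|x\|_n\big]\le\delta.\tag{2}$$

## Related Work

**Empirical Games:** Wellman, Tuyls, and Greenwald (2024) survey the area, including statistical estimates of regret. The problem, the algorithm, and the budgets studied here are due to Jecmen et al. (2020). So is the idea of using the greedy arm choice to bound a sample count, which we prove in a uniform form as Lemma 1. Our comparison is with the proof sketch in their conference paper, since we did not have the appendix of their full version. We know of no other proof and no earlier correction.

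**Stochastic Bandits:** Lemma 2 is the usual optimism argument for UCB (Auer, Cesa-Bianchi, and Fischer 2002). Drawing samples in advance and examining an arm at one predetermined count are textbook devices (Lattimore and Szepesvári 2020, Chapters 4 and 7).

It is also known that bounds such as (2) need not survive adaptive sampling. Soare, Lazaric, and Munos (2014) contrast fixed and adaptive designs in linear bandits, and use greedy allocations that ignore the rewards in order to retain the fixed-design bound. Our variant applies this idea to each super-arm separately. The price of adaptive designs is treated in the exercises of Lattimore and Szepesvári (2020, Chapter 20) and by Lattimore (2023). Nie et al. (2018) and Shin, Ramdas, and Rinaldo (2019) show that optimistic sampling biases sample means downward. Our counterexample shows that SAUCB accumulates enough of this known bias to miss the regret.

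## Approaches for Bounding Regret

We begin with three deterministic facts that serve both SAUCB and its variant.

**Lower Bound:** A narrow interval requires many samples, however they are chosen.

**Theorem 1.** *If $2B_i(n)\le W$, then $\sum_k n_k\ge\max\big(K,\,2(1-p_i)^2N\big)$.*

*Proof.* Each $n_k$ is at least 1. By (1) and Cauchy–Schwarz,
$$4(1-p_i)^2\le\Big(\sum_k n_k\Big)\sum_k\frac{c_{k,i}^2}{n_k}=\Big(\sum_k n_k\Big)\frac{8B_i(n)^2}{A}\le\frac2N\sum_k n_k.\qquad\square$$

Both algorithms below stop only when $2B_i(n)\le W$ for some $i$ and some vector $n$ that counts samples already drawn. Since $\max_i p_i<1$, both satisfy claim (c) on every run.

**Simple Approach:** The first lemma describes a greedy choice of arm, and the second an optimistic choice of super-arm.

**Lemma 1.** *Suppose that $2B_i(n)>W$ and that $k$ maximizes $c_{k,i}/n_k$. Then $n_k<Nc_{k,i}\le N$. If also $2B_i(n)>\Delta_i$, then $n_k<h_k$.*

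*Proof.* By the first identity in (1),
$$\big(2B_i(n)\big)^2=\frac A2\sum_j c_{j,i}\,\frac{c_{j,i}}{n_j}\le\frac{A\,c_{k,i}}{n_k}.$$
Solving for $n_k$ gives both statements, the second by the formula for $h_k$ in (1). $\square$

**Lemma 2.** *Suppose that numbers $\widehat R_j$ and $B_j$ satisfy the $K+1$ inequalities*
$$\nu_1<\widehat R_1+B_1,\qquad \widehat R_j-B_j<\nu_j\quad(1\le j\le K).\tag{3}$$
*If $i$ maximizes $\widehat R_i+B_i$, then $|\widehat R_i-R|<B_i$ and $2B_i>\Delta_i$.*

*Proof.* We have $\widehat R_i-B_i<\nu_i\le\nu_1<\widehat R_1+B_1\le\widehat R_i+B_i$. $\square$

Claims (a) and (b) would follow at once if (3) held in every round with probability $1-\alpha$. This is true for our variant. It can fail for SAUCB, so there we reach (b) without it.

### SAUCB Algorithm

> **Algorithm 1: SAUCB** (Jecmen et al. 2020)
>
> 1. Sample every arm once and set $T=(1,\dots,1)$.
> 2. Choose a *leader* $i$ that maximizes $\widehat R_i(T)+B_i(T)$.
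> 3. If $2B_i(T)\le W$, return $[\widehat R_i(T)-B_i(T),\ \widehat R_i(T)+B_i(T)]$.
> 4. Otherwise pull an arm $k$ that maximizes $c_{k,i}/T_k$, increase $T_k$ by one, and go to step 2.

The original pseudocode selects $k$ by maximizing $|\partial B_i/\partial T_k|=\frac{A}{16B_i}(c_{k,i}/T_k)^2$, which is the same rule. It leaves the initial width unspecified, and we take it to be the width of the first leader. Ties go to the smallest index. In this subsection we omit the argument $T$.

**Theorem 2.** *SAUCB always stops with $t\le K+t_{max}$. With probability at least $1-\alpha$, it stops with $t\le K+\sum_kh_k$. Thus claims (b) and (c) hold as stated.*

*Proof.* By Lemma 1, no count ever exceeds $\lceil N\rceil$, which proves the first statement. If $N\le1$, then $t=K$ and we are done, so assume $N>1$.

If $t>K+\sum_kh_k$, then in some round an arm $k$ is pulled while $T_k=\lceil h_k\rceil$. Let $i$ be the leader in that round. Lemma 1 forces $\Delta_i\ge2B_i>0$, so $i\ne1$. It also forces $k\in\{1,i\}$, since otherwise $T_k<Np_k\le h_k$. Because $i$ leads, $\widehat R_i-\widehat R_1\ge B_1-B_i$. Hence
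$$(e_i-e_1)\cdot(\widehat D-\mu)=\widehat R_i-\widehat R_1+\Delta_i\ \ge\ B_1+B_i\ \ge\ \|e_i-e_1\|_T,$$
where the last step is the triangle inequality.

The two ends of this display involve only the counts $T_1$ and $T_i$. There are $K-1$ choices of $i$ and two choices of $k\in\{1,i\}$. The count $T_k=\lceil h_k\rceil$ is then determined, and the other count has at most $\lceil N\rceil$ possible values. So one of at most $2(K-1)\lceil N\rceil$ fixed events of the form (2) has occurred. This has probability at most $4(K-1)N\delta\le2K^2N\delta=\alpha$. $\square$

The proof works because the estimate $p\cdot\widehat D$ of the mixed strategy's payoff cancels when two super-arms are compared. It does not cancel in the returned interval, and its bias can exceed the radius of that interval.

**Theorem 3.** *Claim (a) is false for SAUCB. For every integer $L\ge8$, there is an instance with $K=256L$, $g=1$, $W=1/4$, and $\delta=e^{-L}$ on which the returned interval contains $R$ with probability at most $81/K$, although $\alpha=2K^3e^{-L}$. For $L=32$, the coverage is below $0.01$ and $\alpha<0.014$.*

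*Proof.* Put $b=\sqrt{2L}\ge4$, so that $N=K=128b^2$. Let $p$ be uniform. Arm 1 always pays $b$, and every other arm pays $+1$ or $-1$ with equal probability. All arms are sub-gaussian with $g=1$. They arise from a symmetric game in which each player's payoff depends only on that player's own strategy.

The leader maximizes $I_j=\widehat D_j+B_j$, where
$$B_j^2=b^2\Big(\frac{(1-1/K)^2}{T_j}+\frac1{K^2}\sum_{k\ne j}\frac1{T_k}\Big).$$
The last sum lies between $0$ and $K-1$. Therefore
$$b-\tfrac12<b-\tfrac bK\le B_j<b\quad\text{if }T_j=1,\qquad\quad B_j<\tfrac b{\sqrt2}<b-1\quad\text{if }T_j\ge2.$$
Call an arm $j\ge2$ *open* if it has been sampled exactly once and that sample was $+1$. Three facts follow.

- Step 4 always pulls the leader's own arm. By Lemma 1, pulling another arm $k$ would require $T_k<N/K=1$.
- An arm $j\ge2$ that is not open has $I_j<b<I_1$, so it cannot lead.
- An open arm has $2B_j>W$ and $I_j>b+\frac12$.

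The algorithm stops, by Theorem 2. The last two facts show that its final leader is arm 1. Then $I_1\le b+\frac18$, so no arm is still open. Consequently, each arm $j\ge2$ has been sampled exactly once if its first sample was $-1$, and exactly twice otherwise.

The final means $\widehat D_2,\dots,\widehat D_K$ are therefore independent, and each takes the values $-1,0,1$ with probabilities $\frac12,\frac14,\frac14$. The midpoint of the returned interval has error
$$\widehat R_1-R=-\frac1K\sum_{j\ge2}\widehat D_j,$$
with mean $\frac14-\frac1{4K}$ and variance at most $1/K$. Coverage requires this error to be at most $\frac18$, which is more than $\frac19$ below its mean. By Chebyshev's inequality, this has probability at most $81/K$. $\square$

A weaker coverage guarantee does hold for SAUCB. Each inequality in (3) involves at most $|U|+1$ counts, and each count is at most $\lceil N\rceil$. A union bound over their values, with (2) and Lemma 2, gives
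$$P[\text{the returned interval misses }R]\le(K+1)\lceil N\rceil^{|U|+1}\delta .$$
For supports of bounded size, the factor in front of $\delta$ is polynomial in $K$ and $N$. No polynomial works for all supports, since the instances of Theorem 3 have $K=N=|U|$ and require a factor of at least $\frac12e^{|U|/256}$.

### Variants

One change restores the whole theorem: each super-arm uses only as many samples as it has itself requested. The samples are still stored and shared among the super-arms.

**prefix-SAUCB:** Each super-arm $j$ has its own count vector $n^j$, initially $(1,\dots,1)$. Steps 2 and 3 of Algorithm 1 use $\widehat R_j(n^j)$ and $B_j(n^j)$. In step 4, the leader $i$ chooses the smallest $k$ that maximizes $c_{k,i}/n^i_k$ and increases $n^i_k$ by one. The simulator is called only if the requested sample of arm $k$ has not been drawn before. Thus $t=\sum_k\max_j n^j_k$.

We assume here that the time horizon $t_{max}$ is at least 1, which excludes only cases where the algorithm stops right after step 1. Some such convention is implicit in the original statement. As $\delta\to1$, both $\alpha$ and $\sum_kh_k$ tend to zero, and the claims would promise near certainty from one noisy sample per arm.

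**Theorem 4.** *Let $t_{max}\ge1$. With probability at least $1-\alpha$, prefix-SAUCB returns an interval of width at most $W$ that contains $R$, and uses $t\le K+\sum_kh_k$ samples. On every run,*
$$\max\big(K,\ 2(1-\max_ip_i)^2N\big)\le t\le K+t_{max}.$$
*Thus claims (a), (b), and (c) all hold with their original constants.*

*Proof.* The rule that updates $n^j$ never looks at a payoff. So $n^j$ moves along a fixed list of count vectors, which ends when $2B_j\le W$, and the data decide only how far it moves. By Lemma 1, coordinate $k$ increases at most $Nc_{k,j}$ times along this list. The list therefore has at most $1+2N(1-p_j)$ entries, and it has just one if $N\le1$. This proves termination and $t\le K+t_{max}$. The lower bound is Theorem 1.

Apply (2) with $x=e_j-p$ to every entry of the $j$th list, for each $j$, and with $x=p-e_1$ to every entry of the first list. If $N>1$, the number of applications is at most
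$$K+1+2KN\le(3K+1)N\le2K^2N=2Kt_{max}.$$
If $N\le1$, it is $K+1\le2Kt_{max}$. Hence, with probability at least $1-\alpha$, the inequalities (3) hold in every round.

On this event, Lemma 2 shows that the returned interval contains $R$ and that every leader has $2B_i>\Delta_i$. By Lemma 1, a count $n^i_k$ then increases only while it is below $h_k$. So $\max_jn^j_k\le1+h_k$, and summing over $k$ finishes the proof. $\square$

## Conclusion

The sample bounds stated for SAUCB are correct and follow from one greedy estimate and a comparison of two arms. The stated coverage is false in general. Giving each super-arm its own counts makes the fixed-sample Hoeffding bound applicable and recovers the entire guarantee with the same constants. Our counterexample needs a large support and does not bear on the experiments of Jecmen et al. We have not determined whether the unchanged algorithm attains coverage $1-\alpha$ for small supports.
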